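# Sharp Rates for Hybrid Conjugate Gradient Methods with the Exact and the Strong Wolfe-Powell Line Search under the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most conjugate gradient (CG) formulas and their hybrids reduce to linear CG on convex quadratics. We determine what this property costs on smooth functions that satisfy the Polyak-Łojasiewicz inequality with condition number $\kappa$. On this class steepest descent reduces the optimality gap by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. Consider any method with this property whose direction depends only on the data at the last $m+1$ iterates, in dimension at least $m+4$. This covers the classical formulas, the PRP\*\* hybrid, Powell's restart test, and limited-memory BFGS. If the method ignores function values and the line search is exact, there is a function on which the gap decays no faster than $k^{-C/\kappa}$, so convergence is not linear. Even if it uses function values, there are a function and strong Wolfe-Powell steps (Armijo parameter $\delta\le1/2$) that force $\Omega(\kappa^2\log(1/\varepsilon))$ iterations. Both bounds are sharp up to the constants. We also give two switching tests that preserve linear CG and restore the order of steepest descent. One uses function values and a globally exact search. The other uses strong Wolfe-Powell steps with $\sigma<1/4$ and one extra function evaluation per iteration. Level sets are not assumed bounded.

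## 1. Introduction

Consider the problem

$$\min\{f(x)\mid x\in R^n\},\tag{1}$$

where $f$ has gradient $g$ and finite infimum $f^*$. Write $f_k=f(x_k)$, $g_k=g(x_k)$, and $\Delta_k=f_k-f^*$. A CG method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step length comes either from the exact line search

$$f(x_k+\alpha_kd_k)=\min_{\alpha\ge0}f(x_k+\alpha d_k),\tag{3}$$

or from the strong Wolfe-Powell (SWP) conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\qquad 0<\delta<\sigma<1.\tag{4}$$

The formulas of Hestenes-Stiefel [2], Fletcher-Reeves [3], Polak-Ribière-Polyak [4], and Dai-Yuan [5] are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

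Al-Baali [6] proved that FR converges with the SWP line search when $\sigma<1/2$. Powell [7] showed that PRP can fail on a nonconvex function. Gilbert and Nocedal [8] proved convergence of $\max\{\beta_k^{PRP},0\}$ under sufficient descent. Touati-Ahmed and Storey [9] switched between PRP and FR, and Powell [10] restarted when consecutive gradients are far from orthogonal. Alhawarat et al. [1] proposed

$$\beta_k^{PRP**}=\begin{cases}\beta_k^{PRP},&\text{if }\|g_k\|^2>|g_k^Tg_{k-1}|,\\[2pt]\dfrac{\|g_k\|^2-(\|g_k\|/\|g_{k-1}\|)\,|g_k^Tg_{k-1}|}{\|g_{k-1}\|^2},&\text{otherwise,}\end{cases}\tag{5}$$

which satisfies $0\le\beta_k^{PRP**}\le2\beta_k^{FR}$.

All these rules follow linear CG on convex quadratics and differ in how they react to other behavior. It is natural to ask how efficient the best possible switching rule can be. We study this question under the Polyak-Łojasiewicz (PL) inequality [11],

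$$\|g(x)\|^2\ge2\mu\,(f(x)-f^*),\tag{6}$$

which does not require convexity. Let $L$ be the Lipschitz constant of $g$, and let $\kappa=L/\mu$. Steepest descent, with either line search, reaches $\Delta_k\le\varepsilon\Delta_1$ in $O(\kappa\log(1/\varepsilon))$ iterations. This order is optimal for first-order methods [12].

Earlier results concern particular methods. For strongly convex functions, FR and PRP are known not to improve on steepest descent in the worst case [13, 14]. Nonconvergence examples exist for unsafeguarded PRP and BFGS-type methods [7, 15, 16], but they do not apply to globally convergent hybrids. Complexity bounds for restarted CG methods on nonconvex functions appear in [17, 18]. For convex functions, Karimi and Vavasis [19] combine CG with accelerated steps through a progress test.

We treat at once all methods that reduce to linear CG and use a bounded number of past iterates (Definition 1). Table 1 gives the best worst-case number of iterations, for large $\kappa$ and $\varepsilon\le1/2$. The main results are the lower bounds in the first two rows, Theorems 9 and 10. To our knowledge they are new.

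**Table 1.** Iterations needed to reach $\Delta_k\le\varepsilon\Delta_1$. The lower bounds assume $n\ge m+4$. In the SWP rows the constants depend on $\delta$ and $\sigma$.

| Data used besides the iterates | Line search | Iterations |
|---|---|---|
| Gradients | Exact | $(1/\varepsilon)^{\Theta(\kappa)}$ |
| Gradients, with or without function values | SWP, $\delta\le1/2$ | $\Theta(\kappa^2\log(1/\varepsilon))$ |
| Gradients and function values | Exact (global) | $O(\kappa\log(1/\varepsilon))$ |
| The same, plus one extra function value per iteration | SWP, $\sigma<1/4$ | $O(\kappa\log(1/\varepsilon))$ |

Section 2 defines the class of methods and three hybrid formulas. Section 3 proves their convergence rates. Section 4 constructs the worst-case functions, and Section 5 concludes.

## 2. Motivation and the Hybrid Formulas

**Definition 1.** A line search method has *memory $m\ge1$* if $d_k$ is a function of the list

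$$(x_j,f_j,g_j),\qquad\max\{1,k-m\}\le j\le k.$$

It is *gradient-based* if this function ignores the values $f_j$. It is *consistent* if, with the exact line search, it generates the linear CG iterates on every strictly convex quadratic on $R^n$, from every starting point.

No continuity is required, and the direction need not have the form (2).

Our lower bounds use only runs with $g_{j+1}^Td_j=0$. On such a run, (2) gives $g_j^Td_j=-\|g_j\|^2$, so $d_{k-1}$ can be recovered from $s_{k-1}$ and $g_{k-1}$. Hence HS, FR, PRP, DY, their truncations in [8, 9], and PRP\*\* all act as consistent gradient-based methods of memory one. This remains true when Powell's restart test is added. Limited-memory BFGS [20], with $m$ pairs and the usual scalar initial matrix, is consistent and gradient-based with memory $m$.

Suppose that the gradients have unit length and look exactly like those of linear CG. Then no test based on gradients can intervene, and the slope along the $k$th normalized direction is only $k^{-1/2}$. There are three cases.

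*Case A.* With the exact search, the decrease in $f$ can be as small as the squared slope, of order $1/k$.

*Case B.* With the SWP search, the decrease is at least proportional to slope times step length. It can still be of order $k^{-1/2}$, and it can agree exactly with the decrease on a quadratic.

*Case C.* The point $x_{k+1}+\alpha_kg_k=x_k+\alpha_k\beta_kd_{k-1}$ lies on the previous search ray. Information about $f$ at this point reveals whether $\alpha_k$ is too small.

These cases suggest the following formulas. Each equals $0$ when its test fails.

$$\beta_k^{A}=\beta_k^{DY}\quad\text{if }|g_k^Tg_{k-1}|\le\tfrac12\|g_k\|^2,\tag{7}$$

$$\beta_k^{B}=\beta_k^{PRP**}\quad\text{if }f_{k-1}-f_k\ge\tfrac14|g_{k-1}^Ts_{k-1}|\ \text{ and }\ g_k^Tg_{k-1}\le\tfrac18\|g_{k-1}\|^2,\tag{8}$$

$$\beta_k^{C}=\beta_k^{PRP**}\quad\text{if }f(x_k+\alpha_{k-1}g_{k-1})-f_k-\alpha_{k-1}g_k^Tg_{k-1}\ge\tfrac14\alpha_{k-1}\|g_{k-1}\|^2.\tag{9}$$

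Formula (7) is DY with Powell's test. It has memory one with either line search, since $\beta_k^{DY}d_{k-1}=\|g_k\|^2s_{k-1}/(s_{k-1}^Ty_{k-1})$. None of the three formulas uses $L$ or $\mu$.

**Algorithm 2.**

*Step 1.* Choose $x_1$, and set $d_1=-g_1$ and $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise find $\alpha_k$ from (3) or (4), and form $x_{k+1}$.

*Step 3.* Increase $k$ by one. Compute $\beta_k$ from (7), (8), or (9), and $d_k$ from (2). Return to Step 2.

All three versions reduce to linear CG. On a linear CG run with Hessian $Q$ we have $g_k^Tg_{k-1}=0$ and $f_{k-1}-f_k=\frac12|g_{k-1}^Ts_{k-1}|$, so the tests (7) and (8) pass. By conjugacy, the left side of the test in (9) is

$$\tfrac12\alpha_{k-1}^2g_{k-1}^TQg_{k-1}\ge\tfrac12\alpha_{k-1}^2d_{k-1}^TQd_{k-1}=\tfrac12\alpha_{k-1}\|g_{k-1}\|^2,$$

so that test passes as well.

## 3. The Convergence Properties of the Hybrid Formulas

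**Assumption 1.** The function $f$ is bounded below, and $g$ is $L$-Lipschitz on $R^n$.

**Assumption 2.** Inequality (6) holds on $R^n$.

When (3) is used, we suppose that its minimum is attained. Put

$$\gamma_k=\frac{|g_k^Td_k|}{\|d_k\|},\qquad H_k=\sum_{j\le k}\|g_j\|^{-2}.$$

For a descent direction, Assumption 1 gives the standard estimates

$$f_k-f_{k+1}\ge\frac{\gamma_k^2}{2L}\ \text{ under (3)},\qquad f_k-f_{k+1}\ge\delta\gamma_k\|s_k\|\ge\frac{\delta(1-\sigma)\gamma_k^2}{L}\ \text{ under (4)}.\tag{10}$$

**Theorem 3.** Let Assumptions 1 and 2 hold, and use (7).

(i) With the exact line search, $\Delta_k\le k^{-1/\kappa}\Delta_1$.

(ii) With any SWP steps, at most $18\kappa^2\delta^{-2}(1-\sigma)^{-2}\lceil\log_2(1/\varepsilon)\rceil$ iterates have $\Delta_k>\varepsilon\Delta_1$.

*Proof.* As in [5], a DY step satisfies $g_k^Td_k=\beta_kg_{k-1}^Td_{k-1}<0$. Squaring $d_k+g_k=\beta_kd_{k-1}$ and dividing by $(g_k^Td_k)^2$ gives $\gamma_k^{-2}\le\gamma_{k-1}^{-2}+\|g_k\|^{-2}$. At a restart, $\gamma_k=\|g_k\|$. Hence $\gamma_k^{-2}\le H_k$ for all $k$.

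(i) By (6), $H_k\le k/(2\mu\Delta_k)$. Thus (10) gives $\Delta_{k+1}\le(1-1/(\kappa k))\Delta_k$, and the claim follows.

(ii) If the test passes at $k+1$, then $L\|s_k\|\ge\|y_k\|\ge\|g_k\|$. If it fails, then $d_{k+1}=-g_{k+1}$. In both cases (10) yields

$$f_k-f_{k+2}\ge\frac{\delta(1-\sigma)}{L}\,\frac{\min\{\|g_k\|,\|g_{k+1}\|\}}{\sqrt{H_{k+1}}}.\tag{11}$$

Consider any finite initial part of the run. Let $E_i=2^{-i}\Delta_1$, and let stage $i$ consist of the indices with $E_i/2<\Delta_k\le E_i$. Suppose that stage $i$ is the longest and has $T\ge2$ indices. In this stage,

$$\|g_k\|^2\ge\mu E_i,\qquad H_k\le\sum_{j\le i}\frac{T}{\mu E_j}\le\frac{2T}{\mu E_i}.$$

The stage contains at least $T/3$ disjoint pairs of consecutive indices, and their total decrease is at most $E_i$. So (11) gives $T/3\le\kappa\sqrt{2T}/(\delta(1-\sigma))$. This bounds the length of every stage. $\square$

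**Theorem 4.** Let Assumptions 1 and 2 hold.

(i) With (8) and the exact line search (3), $\Delta_{k+2}\le(1-1/(8\kappa))\Delta_k$.

(ii) With (9) and any SWP steps with $\sigma<1/4$, $\Delta_{k+2}\le(1-\delta(1-4\sigma)/\kappa)\Delta_k$.

*Proof.* Let $\hat x=x_{k+1}+\alpha_kg_k$. By Assumption 1,

$$f(\hat x)\le f_{k+1}+\alpha_kg_{k+1}^Tg_k+\tfrac L2\alpha_k^2\|g_k\|^2.\tag{12}$$

(i) Since $\beta_k\ge0$, the point $\hat x$ is $x_k$ or lies on the previous search ray. Hence $f(\hat x)\ge f_k$ by (3). Also $|g_k^Ts_k|=\alpha_k\|g_k\|^2$. If the test passes at $k+1$, then (12) gives $\alpha_k/4\le\alpha_k/8+L\alpha_k^2/2$. Thus $\alpha_k\ge1/(4L)$ and $f_k-f_{k+1}\ge\|g_k\|^2/(16L)$. If the test fails, the next step is a steepest descent step. Therefore

$$f_j-f_{j+1}\ge\frac{\|g_j\|^2}{16L}\quad\text{for }j=k\text{ or }j=k+1.\tag{13}$$

Now apply (6).

(ii) Put $h_k=-g_k^Td_k/\|g_k\|^2$. From $0\le\beta_k\le2\beta_k^{FR}$ and (4) we get $|h_k-1|\le2\sigma h_{k-1}$. By induction, $1-4\sigma\le h_k\le1/(1-2\sigma)$. If the test passes at $k+1$, then (12) gives $\alpha_k\ge1/(2L)$. If it fails, the next step is a steepest descent step. By (4) and (10),

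$$f_j-f_{j+1}\ge\frac{\delta(1-4\sigma)}{2L}\|g_j\|^2\quad\text{for }j=k\text{ or }j=k+1.\tag{14}$$

Again (6) completes the proof. $\square$

## 4. Worst-Case Test Functions and Discussions

In this section $C$ and $c$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $m$, $n$, $k$, or $\kappa$. The symbol $\asymp$ means equality up to such constants. Fix $n\ge m+4$, and identify $R^{n-1}$ with the hyperplane $w=0$ in $R^n=\{(x,w)\}$.

We prescribe a run first and interpolate a function afterwards, as in [7, 14]. Prescribing orthogonal gradients on a quadratic is a classical device; see [21] for a recent use.

Let $1=\rho_1\ge\rho_2\ge\cdots$ be positive numbers tending to zero. Choose $g_k\in R^{n-1}$ with $\|g_k\|=\rho_k$ such that

$$g_{k+1}\perp p_k:=-\sum_{j\le k}\frac{g_j}{\rho_j^2},\qquad g_{k+1}\perp g_j\quad(k-m<j\le k).\tag{15}$$

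These are at most $m+1$ linear conditions, so at least a plane of directions is available at each step. We have $\|p_k\|^2=H_k$. Given lengths $\ell_k>0$, put

$$\gamma_k=H_k^{-1/2},\qquad u_k=\gamma_kp_k,\qquad x_1=0,\qquad x_{k+1}=x_k+\ell_ku_k.$$

Then

$$\|u_k\|=1,\qquad g_k^Tu_k=-\gamma_k,\qquad g_{k+1}^Tu_k=0,\qquad u_k^Tu_{k+1}=\gamma_{k+1}/\gamma_k\in(0,1).\tag{16}$$

The first lemma shows that a consistent method cannot leave this run.

**Lemma 5.** Let $f$ have gradient $g_j$ at $x_j$ for every $j$. Suppose that a consistent method of memory $m$ has generated $x_1,\dots,x_k$. Suppose also that the method is gradient-based, or that $f_j-f_{j+1}=\ell_j\gamma_j/2$ for all $j$. Then $d_k$ is a positive multiple of $u_k$.

*Proof.* Let $b=\max\{1,k-m\}$. If $b=1$, put $J=\{1,\dots,k\}$. Otherwise put $J=\{b-1,\dots,k\}$ and, within this proof, replace $g_{b-1}$ by $-p_{b-1}/H_{b-1}$. The method does not see this replacement.

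By (15), the vectors $g_b,\dots,g_k$ are orthogonal to each other and, when $b>1$, to $p_{b-1}$. So the gradients indexed by $J$ are mutually orthogonal, and

$$p_j=-\sum_{i\in J,\ i\le j}\frac{g_i}{\|g_i\|^2}\qquad(j\in J).$$

Consequently, for $i,j\in J\setminus\{k\}$, the product $y_i^Tp_j$ equals $1$ if $i=j$ and $0$ otherwise.

Let $\Pi$ be the orthogonal projector of $R^n$ onto the complement of the span of these $p_j$. The matrix

$$Q=\Pi+\sum_{j\in J\setminus\{k\}}\frac{y_jy_j^T}{y_j^Ts_j}$$

is positive definite and satisfies $Qs_j=y_j$. Hence some quadratic with Hessian $Q$ has gradient $g_j$ at $x_j$ for all $j\in J$. Its FR directions are $\|g_j\|^2p_j$, and the steps are exact. So these points form a linear CG run, whose next direction is along $u_k$.

The quadratic decreases by $\ell_j\gamma_j/2$ at step $j\ge b$. Under the second hypothesis, its values can therefore be matched to $f_b,\dots,f_k$ by adding a constant. In either case the method receives the same data as on this linear CG run, and consistency gives the claim. $\square$

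We use the following extension theorem, due to Wells [22], in the explicit form of Azagra, Le Gruyer, and Mudarra [23].

**Theorem 6** (see [23]). Let $E$ be a subset of a Euclidean space. Suppose that a function $\phi$ and a vector field $G$ on $E$ satisfy, for all $x,y\in E$,

$$\phi(y)\le\phi(x)+\tfrac12(G(x)+G(y))^T(y-x)+\tfrac{M'}4\|x-y\|^2-\tfrac1{4M'}\|G(x)-G(y)\|^2.$$

Put $P(x)=\inf_{y\in E}\{\phi(y)+G(y)^T(x-y)+\frac{M'}2\|x-y\|^2\}$, and let conv denote the convex envelope. Then

$$h=\operatorname{conv}\big(P+\tfrac{M'}2\|\cdot\|^2\big)-\tfrac{M'}2\|\cdot\|^2$$

has an $M'$-Lipschitz gradient, and $h=\phi$ and $\nabla h=G$ on $E$.

**Lemma 7.** Let $E\subset R^{n-1}$. Suppose that, for all $x,y\in E$,

$$\|G(x)-G(y)\|\le M\|x-y\|,\qquad|\phi(y)-\phi(x)-G(x)^T(y-x)|\le M\|x-y\|^2,\tag{17}$$

and that $\|G\|^2\le M\phi$ on $E$. Then $(\phi,G)$ extends to a nonnegative function $h$ with a $5M$-Lipschitz gradient.

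*Proof.* Averaging the expansions at $x$ and at $y$ shows that Theorem 6 applies with $M'=5M$. The condition $\|G\|^2\le M\phi$ gives $P\ge0$. Since $\frac{M'}2\|\cdot\|^2$ is convex, it follows that $h\ge0$. $\square$

The next lemma shows that the PL inequality needs to be checked only at the iterates. One additional variable enforces it everywhere else.

**Lemma 8.** Let $h\ge0$ on $R^{n-1}$ have a $C$-Lipschitz gradient, and let $B\ge1$. Suppose that

$$\nabla h(x_k)=g_k,\qquad h(x_k)\le B\rho_k^2,\qquad\|x_j-x_k\|\ge c\rho_j\quad(j<k).$$

Then there is a function $f$ on $R^n$ that satisfies Assumptions 1 and 2 with $L\le C$, $\mu\ge c/B$, and $f^*=0$, and for which

$$f(x,0)=h(x),\qquad\nabla f(x_k,0)=(g_k,0).$$

*Proof.* For $0<\eta\le1$ put

$$S=\sqrt{h(x)+\eta^2w^2},\qquad\xi=S-2\eta w,\qquad F=(\xi_+)^2.$$

The function $S^2$ is nonnegative with a Lipschitz gradient, so $\|\nabla S^2\|\le CS$. Hence $S$ is $C$-Lipschitz, and where $S>0$ its gradient has local Lipschitz constant at most $C/S$. Since $\xi_+\le3S$, the gradient $\nabla F=2\xi_+\nabla\xi$ has local Lipschitz constant at most $C$ on $\{S>0\}$.

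Moreover, $F\le9S^2$ and $\|\nabla F\|\le CS$. Thus $\nabla F=0$ on $\{S=0\}$, and $\nabla F$ is $C$-Lipschitz on all of $R^n$, uniformly in $\eta$.

Where $S>0$ we have $\partial_w\xi\le-\eta$. Therefore $\|\nabla F\|^2\ge4\eta^2F$ everywhere, and $\min F=0$. Also $F(x,0)=h(x)$ and $\partial_wF(x_k,0)=-b_k$, where $b_k=4\eta\sqrt{h(x_k)}$.

It remains to remove this last derivative. Choose an absolute $r>0$ so small that the balls $U_k$ with centers $(x_k,0)$ and radii $r\rho_k$ are disjoint and $\|\nabla F\|\ge\rho_k/2$ on $U_k$. Let $\chi$ be a fixed smooth cutoff that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define

$$f(x,w)=F(x,w)+\sum_kb_k\,w\,\chi\!\left(\frac{\|(x-x_k,w)\|}{r\rho_k}\right).$$

Take $\eta=\eta_0/\sqrt B$, where $\eta_0$ is a small absolute constant. Then $b_k\le4\eta_0\rho_k$. The $k$th term has absolute value at most $4\eta_0r\rho_k^2$. Its gradient has norm at most $\rho_k/4$ and is $C$-Lipschitz. The supports are disjoint, so $\nabla f$ is $C$-Lipschitz.

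On $U_k$ we have $F\ge c\|\nabla F\|^2\ge c\rho_k^2$. For small $\eta_0$ it follows that, on $U_k$,

$$0\le f\le CB\rho_k^2,\qquad\|\nabla f\|\ge\rho_k/4.$$

Outside the balls, $f$ and $\nabla f$ agree with $F$ and $\nabla F$. Hence $f^*=0$ and (6) holds with $\mu\ge c/B$. The two identities in the statement hold by construction. $\square$

We can now treat Case A.

**Theorem 9.** There is an absolute constant $C$ with the following property. For every $\kappa\ge C$, $m\ge1$, and $n\ge m+4$, there are a function $f$ on $R^n$ satisfying Assumptions 1 and 2 with $L/\mu\le\kappa$, and a point $x_1$ with $\Delta_1>0$, such that every consistent gradient-based method of memory $m$ with the exact line search satisfies

$$\Delta_k\ge k^{-C/\kappa}\Delta_1\qquad\text{for all }k\ge1.$$

Each step is both the unique global minimizer and the first local minimizer on its ray.

*Proof.* Let $0<\nu\le1/32$ and $\rho_k=k^{-\nu}$. Then $k^{-1-2\nu}\le\gamma_k^2\le2k^{-1-2\nu}$. In addition to (15), require $g_{k+1}\perp g_1$, so that $g_1^Tp_k=-1$ for all $k$. Put $B=4/\nu$ and $D=\sqrt{B+1}$.

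*The rays.* Let $E_k=\{x_k+tu_k:t\ge0\}$ and $E=\bigcup_kE_k$. Let $\vartheta_{k+1}>0$ be the sine of the angle between $u_k$ and $u_{k+1}$, and put $\vartheta_1=1$. We choose the lengths successively so that

$$\ell_k\ge4+\frac{2D}{\min\{\vartheta_k,\vartheta_{k+1}\}},\qquad\operatorname{dist}(E_j,E_{k+1})\ge D\quad(j\le k-1).\tag{18}$$

To see that this is possible, take $v=ap_k+a'p_{k+1}$ with $a,a'\ge0$. Then $\|v\|\ge\sqrt{H_k}\,|g_1^Tv|$, whereas $\|p_j\|=\sqrt{H_j}\,|g_1^Tp_j|$ and $H_j<H_k$. So $u_j$ makes a positive angle with the closed cone generated by $u_k$ and $u_{k+1}$. The points of $E_{k+1}$ have the form $x_k+v$, with $v$ in this cone and $\|v\|\ge\ell_k$. Hence $\operatorname{dist}(E_j,E_{k+1})\to\infty$ as $\ell_k\to\infty$.

*The data.* Define $\psi_k$ by $\psi_k(0)=0$ and

$$\psi_k'(t)=\begin{cases}\gamma_k(1-e^{-t/\gamma_k}),&t\ge0,\\ te^{t/\gamma_k},&t\le0.\end{cases}$$

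Put $V_k(x)=g_k+\psi_k'(u_k^T(x-x_k))\,u_k$. This field is $1$-Lipschitz and has norm at most $2\rho_k$. By (16), at $x=x_k+tu_k$,

$$V_k^Tu_k=-\gamma_ke^{-t/\gamma_k},\qquad V_{k+1}^Tu_k=c_k\psi_{k+1}'(c_k(t-\ell_k)),\qquad c_k=\gamma_{k+1}/\gamma_k.\tag{19}$$

On the segment $0\le t\le\ell_k$, set $G=\omega V_k+(1-\omega)V_{k+1}$. Here $\omega(t)$ equals $1$ for $t\le\ell_k/2-1$, equals $0$ for $t\ge\ell_k/2$, and is linear in between.

By (19), $G^Tu_k<0$ for $t<\ell_k$. The integral of $-G^Tu_k$ over the segment lies between $\gamma_k^2/2$ and $\gamma_k^2+\gamma_{k+1}^2$. Define $\phi$ on the segments by integrating $G$, with $\phi(x_k)\to0$ as $k\to\infty$. Then

$$\frac{\rho_k^2}{4\nu}\le\phi(x_k)\le B\rho_k^2,\qquad\phi(x_k)-\phi(x_{k+1})\le\frac{16\nu}{k}\,\phi(x_k).\tag{20}$$

Let

$$q_k(x)=\phi(x_k)+g_k^T(x-x_k)+\psi_k(u_k^T(x-x_k)),$$

so that $\nabla q_k=V_k$. Let $\Phi(z)=z$ for $z\le B$, and let $\Phi'(z)=(1-(z-B)/2)_+$ for $z\ge B$. The functions $\Phi\circ q_k$ have $C$-Lipschitz gradients and are at most $B+1$. On the rest of $E_k$, where $t\ge\ell_k$, let $\phi$ and $G$ be the value and gradient of $\Phi\circ q_{k+1}$.

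Along $E_k$, the function $\phi$ decreases strictly up to $x_{k+1}$. By (19), it then increases strictly for a while and never decreases again.

*Interpolation.* We have $0\le\phi\le D^2$ and $\|G\|\le2$ on $E$. So (17) holds with an absolute constant for points at distance at least $D$. It also holds for two points of one ray, because along the ray $G$ is $C$-Lipschitz and $\phi$ is its integral.

By (18), any other pair lies on consecutive rays $E_k$ and $E_{k+1}$, and both points are within $D/\vartheta_{k+1}$ of $x_{k+1}$. There the data on both rays come from the single function $\Phi\circ q_{k+1}$. So (17) holds again.

Finally, on $E_k$ we have $\|G\|^2\le4\rho_k^2\le C\phi(x_{k+1})\le C\phi$. The points $x_k$ are at mutual distance at least $1$. Lemmas 7 and 8 now give $f$ with $L/\mu\le C/\nu$. Choose $\nu=C/\kappa$.

By Lemma 5 and induction, the method generates $x_1,x_2,\dots$. By (20), $\Delta_{k+1}\ge(1-16\nu/k)\Delta_k$. Therefore $\Delta_k\ge k^{-64\nu}\Delta_1$. $\square$

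The steps in Theorem 9 are long, and their decrease is small compared with slope times length. The SWP conditions exclude such steps, which leads to Case B.

**Theorem 10.** There is an absolute constant $C$ with the following property. For every $\kappa\ge C$, $m\ge1$, and $n\ge m+4$, there are a function $f$ on $R^n$ satisfying Assumptions 1 and 2 with $L/\mu\le\kappa$, and a point $x_1$ with $\Delta_1>0$, such that the following holds.

Let any consistent method of memory $m$ step to the first stationary point on each search ray. Then all its steps satisfy (4) whenever $\delta\le1/2$, and

$$\Delta_k\ge\Delta_1\exp\!\Big(-C\Big(\frac{\sqrt k}{\kappa}+\frac{k}{\kappa^2}\Big)\Big)\qquad\text{for all }k\ge1.$$

In particular, for $\varepsilon\le1/2$, reaching $\Delta_k\le\varepsilon\Delta_1$ requires $\Omega(\kappa^2\log(1/\varepsilon))$ iterations.

*Proof.* Let $\Lambda$ be a large integer, and put $\ell_k=\rho_k=e^{-(k-1)/\Lambda}$. Then

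$$S_k:=\rho_k^2H_k=\sum_{i=0}^{k-1}e^{-2i/\Lambda}\asymp\min\{k,\Lambda\},$$

and $S_k/k$ is nonincreasing. Hence

$$\gamma_k/\gamma_j\ge(\rho_k/\rho_j)\sqrt{j/k}\qquad(j\le k).\tag{21}$$

*The path.* Let $R=100\Lambda$. Divide the steps into blocks of length $R$, starting at the indices $a=1,1+R,1+2R,\dots$. In addition to (15), require

$$g_{k+1}^T(x_{k+1}-x_a)\le0$$

for the at most two block starts with $a\le k+1<a+2R$. Any plane contains a nonzero vector satisfying two homogeneous linear inequalities, so this is possible.

We claim that any two points of the polygonal path $E$ through $x_1,x_2,\dots$ satisfy

$$\text{distance}\ \ge\ c\cdot\text{arc length}.\tag{22}$$

For $a\le k<a+2R$, induction on $k$ gives $p_k^T(x_k-x_a)\ge\sum_{j=a}^{k-1}\rho_j/\gamma_j$. By (21),

$$u_k^T(x_k-x_a)\ge\rho_k\sum_{j=a}^{k-1}\sqrt{j/k}\ge\tfrac12\rho_k(k-a).$$

At $x=x_k+t\rho_ku_k$ with $0\le t\le1$, we therefore have

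$$u_k^T(x-x_a)\ge\tfrac12\rho_k(k-a+t),\qquad\|x-x_a\|\le\rho_a\min\{k-a+t,\,2\Lambda\}.$$

So the distance from $x_a$ grows, per unit of arc length, at a rate of at least

$$\frac{\rho_k}{2\rho_a}\max\Big\{1,\frac{k-a}{2\Lambda}\Big\}\ge\tfrac12e^{-200}.$$

This proves (22) for points in the same block or in adjacent blocks.

Over the block that starts at $a+R$, the distance from $x_a$ grows by at least

$$\frac{25}{\rho_a}\sum_{k=a+R}^{a+2R-1}\rho_k^2\ge25e^{-2}\Lambda\,\frac{\rho_{a+R}^2}{\rho_a}\ge3\Lambda\rho_{a+2R}.$$

The entire path after that block has length at most $2\Lambda\rho_{a+2R}$. So every point of this remaining path is at distance at least $\Lambda\rho_{a+2R}=e^{-200}\Lambda\rho_a$ from the block that starts at $a$. The arc length between the two points is at most $2\Lambda\rho_a$. This completes the proof of (22).

*The data.* Put

$$G(x_k+t\rho_ku_k)=(1-t)g_k+tg_{k+1}\qquad(0\le t\le1).$$

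Define $\phi$ by integrating $G$ along the path, with $\phi(x_k)\to0$. The field $G$ is $2$-Lipschitz in arc length, so (22) implies (17) with an absolute constant.

The slope on segment $k$ is $-(1-t)\gamma_k$. Hence

$$\phi(x_k)-\phi(x_{k+1})=\frac{\ell_k\gamma_k}2=\frac{\rho_k^2}{2\sqrt{S_k}},\qquad\phi(x_k)\asymp\sqrt\Lambda\,\rho_k^2.\tag{23}$$

In particular, $\|G\|^2\le C\phi$. By (22), $\|x_j-x_k\|\ge c\rho_j$ for $j<k$. Lemmas 7 and 8, with $B=C\sqrt\Lambda$, give $f$ with $L/\mu\le C\sqrt\Lambda$. Choose $\Lambda=\lfloor(\kappa/C)^2\rfloor$.

The point $x_{k+1}$ is the first stationary point on its ray, and the decrease is exactly $\frac12|g_k^Ts_k|$. So (4) holds for $\delta\le1/2$. By (23) and Lemma 5, the method follows the prescribed run, even if it uses function values. Finally, (23) gives

$$\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}\le\frac{C}{\sqrt{\Lambda\min\{k,\Lambda\}}}.$$

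For large $\Lambda$ the right side is at most $1/2$. Summing logarithms gives $\log(\Delta_1/\Delta_k)\le C(\sqrt{k/\Lambda}+k/\Lambda)$. $\square$

The same separation holds for general smooth functions and the usual stopping test.

**Corollary 11.** Under Assumption 1 alone, let $N=L\Delta_1/\tau^2$ be large. In the four settings of Table 1, the best worst-case numbers of iterations needed to reach $\|g_k\|\le\tau$ are, respectively,

$$e^{\Theta(N)},\qquad\Theta(N^2),\qquad O(N),\qquad O(N).$$

*Proof.* As long as all gradients exceed $\tau$ in norm, $H_k\le k/\tau^2$. Summing (10), (11), (13), and (14), respectively, gives the four upper bounds.

For the lower bounds take $\tau=1/3$. In Theorem 9 we have $L\Delta_1\le C/\nu$, and $\|g_k\|>\tau$ for $k<3^{1/\nu}$. In Theorem 10 we have $L\Delta_1\le C\sqrt\Lambda$, and $\|g_k\|>\tau$ for $k\le\Lambda$. $\square$

Taking $m=1$, Theorem 9 gives one function of five variables on which PRP\*\*, PRP+, FR, HS, and DY all converge sublinearly, with or without Powell's test. Steepest descent converges linearly on the same function. Theorems 3(ii) and 9 together show that the SWP search is more than a cheaper substitute for the exact search: it improves the best attainable dependence on $\kappa$ from exponential to quadratic.

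The lower bounds have the following scope.

1. The direction rule sees data only at the iterates. Theorem 4(ii) shows that this restriction is necessary.
2. Theorem 10 uses one admissible choice of SWP steps. It does not say that every implementation of (4) selects those steps.
3. Methods that use their whole history or an iteration counter, such as full BFGS or periodically restarted CG, obey both lower bounds during their first $n-4$ iterations. Indeed, for $k\le m+1$ the proof of Lemma 5 matches the entire history.
4. The test functions are nonconvex and have unbounded level sets, and the iterates in Theorem 9 are unbounded. In Corollary 11 the level sets can be made bounded by adding half the squared distance to a ball containing the iterates concerned. The radius of this ball depends on $N$.
5. The constants are large and have not been optimized. No claim is made about performance on standard test collections.

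## 5. Conclusion

We have found the best worst-case rates of bounded-memory methods that reduce to linear CG, on smooth PL functions in dimension at least $m+4$. With the exact line search, no formula or switching test based on iterates and gradients guarantees linear convergence. With the SWP line search, the best guarantee is quadratic in $\kappa$, even when function values at the iterates are used. The loss can be removed without changing the iterates on quadratics. A test on function values suffices with the globally exact search, and one extra function value per iteration suffices with the SWP search when $\sigma<1/4$.
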